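# Inference for Fixed Effects Estimators in Unbalanced Panels without Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czarnowske and Stammann (2026) derive the limit distribution of two-way fixed effects M-estimators in unbalanced panels with predetermined regressors and selection. They require proportional panel dimensions, a dense design, and a spectral gap, and they ask whether the gap may vanish. This paper replaces all three requirements by one condition on observation counts. Let the design have $n$ cells, with $T_i$ for unit $i$ and $N_t$ for period $t$. Let $A=\sum_i1/T_i+\sum_t1/N_t$, and let $\rho$ be the sum of $1/(T_iN_t)$ over the cells. Given enough moments and fast enough mixing, the usual bias formula holds whenever $\rho A=O(n^\theta)$ for some $\theta<1/2$, and a plug-in correction gives valid inference. The design may be sparse or disconnected, and some effects may have no finite estimate. The exponent $1/2$ is sharp. In dense panels with proportional dimensions, no additional moments or derivatives are needed.

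## 1 Introduction

The units and periods of an unbalanced panel form a bipartite graph, which is often poorly connected. Cohorts rotate, successive samples share few units, and some units appear only once or twice.

Czarnowske and Stammann (2026, Theorem 3.1), henceforth CS, obtain the bias and limit distribution of two-way fixed effects M-estimators when regressors and selection may respond to past outcomes. They assume that $N/T$ has a positive finite limit, that $T_i\ge cT$ and $N_t\ge cN$, and that the second eigenvalue $\lambda_2$ of the normalized Laplacian stays away from zero. They leave the case $\lambda_2\to0$ open.

I show that inference on the slopes needs no condition on $\lambda_2$. For a design $E$ with $n$ cells, define
$$A=\sum_{i=1}^N\frac1{T_i}+\sum_{t=1}^T\frac1{N_t},\qquad \rho=\sum_{(i,t)\in E}\frac1{T_iN_t}.\tag{1.1}$$
Both are bounded in the setting of CS. Theorem 3.1 shows that their bias formula stays valid for $\rho A$ as large as $n^{1/2-\epsilon}$, given enough moments and fast enough mixing. Theorem 3.2 gives a feasible correction over this range. Proposition 4.1 shows that the formula can fail at $\rho A\asymp n^{1/2}$, even for least squares with bounded data.

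One practical implication concerns short units. A dense panel with $N\asymp T$ tolerates almost $n^{1/2}$ units with two observations each. In a rotating design, a number of order $n^{1/4}$ can invalidate the bias formula.

**Related literature.** The two-way theory originates with Fernández-Val and Weidner (2016), who treat balanced panels with $N\asymp T$. Fernández-Val and Weidner (2018) state an unbalanced version. In dense designs, my condition approaches the boundary $N\asymp T^3$ familiar from one-way models (Hahn and Newey 2004). Wang, Liu, and Xu (2025) cover $N=o(T^3)$ and $T=o(N^3)$ in a linear dynamic network model with a dense, nonrandom design.

For sparse graphs, Jochmans and Weidner (2019) allow $\lambda_2\to0$ when estimating the effects in a linear model with an exogenous network. Verdier (2020) studies slopes in linear models with sparsely matched data. Bonhomme, Jochmans, and Weidner (2026) construct orthogonal moments in likelihood models. The present results concern the ordinary fixed effects estimator in nonlinear models with feedback, under a conditional moment restriction only.

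Several ideas in the proofs are borrowed. Deleting edges to lower effective resistances is in the spirit of Alev et al. (2018), and I count the deletions with a log-determinant, as in Lai and Wei (1982). The link between small resistances and stable quadratic forms is due to Spielman and Srivastava (2011). I extend it to a Huber-type loss through a representation of Schoenberg (1938). Kelner and Maymounkov (2011) bound the length of electrical flows by expansion, whereas Lemma F.2 bounds it by $\rho$. The score expansion uses Neyman orthogonality, and the convexity step follows Hjort and Pollard (1993).

**Outline.** Section 2 sets up the model. Section 3 states the theorems, Section 4 gives the counterexample, and Section 5 lists what remains open. All proofs are in the appendices.

**Notation.** Everything is conditional on the effects and the initial conditions, which determine the design. The limit laws do not depend on them and so also hold unconditionally, by dominated convergence. Constants $c,C>0$ do not depend on $n$. The symbol $\lesssim$ hides such a constant, and wpa1 means with probability tending to one. I write $|\cdot|$ for fixed-dimensional Euclidean norms, $\|\cdot\|_q$ for $\ell_q$ norms of arrays, and $\|\cdot\|_{L^q}$ for norms of random variables.

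## 2 Model and Estimator

The design is a set $E$ of $n$ cells $e=(i,t)$. Units and periods are both called *vertices*. Vertex $v$ belongs to $n_v\ge1$ cells, so $n_i=T_i$ and $n_t=N_t$, and $\sum_{e\ni v}$ sums over these cells. Each cell has an outcome $y_e$, regressors $x_e\in\mathbb R^K$, and a response indicator $s_e\in\{0,1\}$. I set $x_e=0$ when $s_e=0$.

Let $\phi=(\alpha',\gamma')'$ and $\pi_e^0=x_e'\beta^0+\alpha_i^0+\gamma_t^0$. For a criterion $\psi(y,\pi)$, put
$$\psi_e(b,\mu)=s_e\,\psi(y_e,\pi_e^0+x_e'b+\mu).$$
Primes on $\psi_e$ denote derivatives in $\mu$. The first three derivatives at $(0,0)$ are $u_e$, $h_e$, and $k_e$.

Let $\mathcal G_i^t$ be the history of unit $i$ through period $t$, and let $\mathcal C_i^t=\mathcal G_i^{t-1}\vee\sigma(x_{it},s_{it})$. The model is
$$\mathbb E[u_{it}\mid\mathcal C_i^t]=0.\tag{2.1}$$
The conditional mean model and affine score of CS imply (2.1). Both $x_{it}$ and $s_{it}$ may depend on past outcomes.

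The objective is $\mathcal L(\beta,\phi)=\sum_{e\in E}s_e\psi(y_e,x_e'\beta+\alpha_i+\gamma_t)$. Without connectivity, its infimum may fail to be attained at every sample size. For instance, join two balanced logit panels by one observed cell. Shifting the normalization in one panel changes only that cell's index, and the objective keeps falling as the index diverges. I therefore use two definitions.

- A **global estimator** is any $(\hat\beta,\hat\phi)$ with $\mathcal L(\hat\beta,\hat\phi)\le\inf\mathcal L+o_p(1)$. It is used for convex criteria.
- A **local estimator** is any local minimizer of the restriction of $\mathcal L$ to
$$\Big\{|\beta-\beta^0|\le\varepsilon,\ \max_{e\in E}|\alpha_i+\gamma_t-\alpha_i^0-\gamma_t^0|\le\varepsilon\Big\}.$$
Here $\varepsilon>0$ is a sufficiently small constant, depending only on the constants in Assumption 3.1.

A local estimator always exists. Like the estimator of CS, it is singled out by a neighbourhood of the truth. In a poorly connected design, some of its cell constraints may bind.

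## 3 Asymptotic Theory

### 3.1 Assumptions

Let $w_e=\mathbb Eh_e$, and let $\xi$ minimize $\sum_ew_e|\mathbb E[h_ex_e]/w_e-\xi_i-\xi_t|^2$. The fitted values $\mathfrak x_e=\xi_i+\xi_t$ are unique. The residuals $\ddot x_e=x_e-\mathfrak x_e$ satisfy
$$\sum_{e\ni v}\mathbb E[h_e\ddot x_e]=0\quad\text{for every }v.\tag{3.1}$$
Define $W=n^{-1}\sum_e\mathbb E[h_e\ddot x_e\ddot x_e']$ and $\Sigma=n^{-1}\sum_e\mathbb E[u_e^2\ddot x_e\ddot x_e']$.

**Assumption 3.1 (Sampling and Regularity).** Fix an integer $\kappa\ge3$, $\nu\in(0,1)$, $\delta=2\kappa+\nu$, and $\varphi>\kappa\delta/\nu$.

(a) *Sampling.* Units are independent. The data of each unit are strongly mixing in calendar time, with coefficients at most $\alpha(j)=C(1+j)^{-\varphi}$.

(b) *Model.* Equation (2.1) holds.

(c) *Smoothness and moments.* For some $\varepsilon_0>0$, $\psi_e$ has continuous partial derivatives of orders one to four on $\{|b|,|\mu|\le\varepsilon_0\}$, and also of order five if $\kappa\ge4$. These derivatives and $|x_e|$ are bounded by a function $\Psi_e\ge1$ of the cell's data, with $\mathbb E\Psi_e^\delta\le C$.

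(d) *Non-degeneracy.* All $w_e$, and the eigenvalues of $W$ and $\Sigma$, are at least $c$.

(e) *Design.* As $n\to\infty$,
$$\rho\,A^{(\kappa+1)/(\kappa-2)}=O\big(n^{(\kappa-1)/(2\kappa)}\big).$$

**Assumption 3.2 (Convexity).** The map $\psi(y,\cdot)$ is convex and three times differentiable on $\mathbb R$, and $\mathbb E[\psi_e(0,0)-\inf_\mu\psi_e(0,\mu)]\le C$.

**Remark 3.1 (Assumptions).**

(a) Assumption 3.1 of CS implies the present Assumption 3.1 with $\kappa=3$. Part (e) then allows $\rho A^4=O(n^{1/3})$.

(b) If $\rho A=O(n^\theta)$ with $\theta<1/2$, then (e) holds for all large $\kappa$.

(c) For least squares, logit, probit, complementary log-log, and Poisson pseudo-likelihood, Assumption 3.2 follows from Assumption 3.1. The expectation is $\mathbb Eu_e^2/2$ for least squares. It is at most $\log2$ for the binary models and at most $\mathbb E[s_ey_e^2]+1$ for Poisson.

**Remark 3.2 (Missing-Data Patterns).** Condition (e) covers the following designs, whatever their connectivity.

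(a) Dense designs, meaning $T_i\ge cT$ and $N_t\ge cN$, have $\rho\lesssim1$ and $A\lesssim N/T+T/N$. If $N\asymp T$, then $\kappa=3$ suffices. For large $\kappa$, the range is $T^{1/3+\epsilon}\le N\le T^{3-\epsilon}$.

(b) If all counts are at least $m$, then $\rho\le A\le2n/m^2$. For large $\kappa$, every design with $m\ge n^{3/8+\epsilon}$ is covered. An example is a rotating design with $N\asymp T$ and counts of order $N^{3/5+\epsilon}$, in which the share of observed cells vanishes.

(c) For large $\kappa$, one may add $n^{1/2-\epsilon}$ units with arbitrary observation patterns to a dense panel with $N\asymp T$.

### 3.2 Asymptotic Distribution

The proof does not expand $\hat\phi$, which can be inconsistent or infinite. It compares the fitted indices with explicit unit and period averages of the scores. A small set of cells with high leverage is set aside, in the analysis only. On the remaining cells, the comparison error is small in aggregate. Orthogonality makes its effect on the slope score of order roughly $\rho A$, while the sampling noise is of order $\sqrt n$.

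**Theorem 3.1 (Asymptotic Distribution of $\hat\beta$).** *Under Assumption 3.1, every local estimator satisfies*
$$\sqrt n\,\Sigma^{-1/2}W\big(\hat\beta-\beta^0+n^{-1}W^{-1}B\big)\xrightarrow{d}\mathcal N(0,I_K),\tag{3.2}$$
*where, summing over all units and periods,*
$$B=\sum_v\left\{-\frac{\mathbb E\big[(\sum_{e\ni v}\ddot x_eh_e)(\sum_{e\ni v}u_e)\big]}{\sum_{e\ni v}w_e}+\frac{\big(\sum_{e\ni v}\mathbb E[\ddot x_ek_e]\big)\big(\sum_{e\ni v}\mathbb Eu_e^2\big)}{2\big(\sum_{e\ni v}w_e\big)^2}\right\}.$$
*If Assumption 3.2 also holds, every global estimator satisfies (3.2).*

See Appendix A for the proof.

**Remark 3.3 (Theorem 3.1).**

(a) The theorem contains Theorem 3.1 of CS. By their Proposition S2.2, their estimator is a local estimator wpa1. In their notation, the unit terms of $B$ sum to $N\overline B_\alpha$, including the feedback bias, and the period terms sum to $T\overline B_\gamma$.

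(b) Weak connectivity adds no bias term.

(c) No limits of $W$, $\Sigma$, or $B/\sqrt n$ are assumed. The standardized bias $B/\sqrt n$ may diverge.

### 3.3 Bias Correction

Some fitted indices can be extreme, so the sample analogs need safeguards. One integer $\tau$ serves as bandwidth and censoring level. The design counts are taken as known.

Let $\hat u_e,\hat h_e,\hat k_e$ be the first three derivatives of $s_e\psi(y_e,\cdot)$ at the fitted index, each censored to $[-\tau,\tau]$. They are zero outside $E$. For each regressor, minimize $\sum_e\hat h_e(x_e-\xi_i-\xi_t)^2$ subject to $\|\xi\|_\infty\le\tau\rho$, and collect the residuals in $\hat x_e$.

Let $\hat f_v=\max\{\sum_{e\ni v}\hat h_e,\,n_v/\tau\}$. For $e=(i,t)$, put $\hat u_{v,e}=\hat u_e$ if $v$ is the period, and $\hat u_{v,e}=\sum_{j=0}^\tau\hat u_{i,t-j}$ if $v$ is the unit. Define
$$\widehat B=\sum_v\left\{-\frac{\sum_{e\ni v}\hat x_e\hat h_e\hat u_{v,e}}{\hat f_v}+\frac{(\sum_{e\ni v}\hat x_e\hat k_e)(\sum_{e\ni v}\hat u_e^2)}{2\hat f_v^2}\right\},$$
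$$\widehat W=\frac1n\sum_e\hat h_e\hat x_ex_e',\qquad\widehat\Sigma=\frac1n\sum_e\hat u_e^2\hat x_e\hat x_e',\qquad\tilde\beta=\hat\beta+\frac1n\widehat W^{-1}\widehat B.$$

**Theorem 3.2 (Asymptotic Distribution of $\tilde\beta$).** *Let Assumption 3.1(a)–(d) hold for every $\kappa$, let Assumption 3.2 hold, and use a global estimator. Suppose that $\rho A=O(n^\theta)$ with $\theta<1/2$. Let $\tau=\lceil n^\varsigma\rceil$, where $\varsigma>0$ is sufficiently small, depending only on $\theta$. Then*
$$\sqrt n\,\widehat\Sigma^{-1/2}\widehat W(\tilde\beta-\beta^0)\xrightarrow{d}\mathcal N(0,I_K).$$

See Appendix A for the proof.

**Remark 3.4 (Theorem 3.2).** The correction is a safeguarded variant of those in CS and Fernández-Val and Weidner (2016). It needs more moments than theirs. In return, it estimates $B$ to within $o_p(\sqrt n)$ even when $B/\sqrt n$ diverges.

## 4 Sharpness of the Design Condition

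Take $p+1$ blocks of $m$ periods and $p$ cohorts of $m$ units, with $m$ even. Cohort $j$ is observed throughout blocks $j$ and $j+1$, which gives $n_0=2pm^2$ cells. Number the periods so that period 1 lies in the first block and period 2 in the last. Add $q=\lceil\sqrt{n_0}/p\rceil$ short units whose design consists of periods 1 and 2.

The outcomes are independent symmetric signs, all true parameters are zero, and the criterion is least squares. A short unit responds in period 2 if and only if $y_{i1}=1$. All other cells are observed.

Assign fixed signs $\sigma_i$ and $\sigma_t$ that sum to zero within each cohort and each block. Let $x_{it}=\sigma_i\sigma_t+\mathbf 1\{t\in\text{block }j+1\}$ in cohort $j$, and let $x_{it}=0$ for short units.

**Proposition 4.1 (Sharpness).** *Let $p\asymp n^a$ with $a\in(0,1/4]$. Then Assumption 3.1(a)–(d) holds for every $\kappa$, Assumption 3.2 holds, $\rho\asymp n^a$, and $A\asymp n^{1/2-a}$. For the least-squares estimator, the left side of (3.2) converges in distribution to $\mathcal N(1/36,1)$.*

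Since $1\le\rho\le A$ in every design, these examples cover all possible exponents on the boundary $\rho A\asymp\sqrt n$, apart from the endpoint $a=0$.

## 5 Concluding Remarks

The standard bias formula for two-way fixed effects estimators can be justified from observation counts alone, and $1/2$ is the critical exponent for $\rho A$. I do not claim that the exponents for fixed $\kappa$ are optimal, and subpolynomial factors at the boundary remain open. The condition is sharp in the worst case, so particular designs may allow more. For nonconvex criteria the result is local, as in CS.

# Appendix

## A Proofs of the Main Results

The first two proofs use the notation of Appendix B and the statements in Appendix C.

**Proof of Theorem 3.1.** Let $U=\sum_e\ddot x_eu_e$. Proposition C.2 gives
$$nW(\hat\beta-\beta^0)=-U-B+o_p(\sqrt n).$$
Ordered by unit and then by period, the summands of $U$ are martingale differences. They are bounded by $Cg_e\Psi_e$, and Lemma C.1(a) gives $\sum_eg_e^4\lesssim\Gamma^2n=o(n^2)$. This is Lyapunov's condition. By Lemma F.3(a), it also gives
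$$n^{-1}\sum_eu_e^2\ddot x_e\ddot x_e'-\Sigma=o_p(1).\tag{A.1}$$
The martingale central limit theorem (Hall and Heyde 1980, Theorem 3.2) yields $(n\Sigma)^{-1/2}U\xrightarrow d\mathcal N(0,I_K)$. ∎

**Proof of Theorem 3.2.** By Proposition C.3 and $|B|\lesssim\sqrt{nA}$,
$$\widehat W^{-1}\widehat B-W^{-1}B=O_p(\tau^C\rho A)$$
for an absolute constant $C$. This is $o_p(\sqrt n)$ when $C\varsigma<1/2-\theta$. Theorem 3.1 and the consistency of $\widehat W$ and $\widehat\Sigma$ complete the proof. ∎

**Proof of Proposition 4.1.** We have $n\sim n_0$, $q/m\to0$, and $qp^2/n\to0$. Counting gives $\rho\asymp p$ and $A\asymp p+q\asymp q$. The data are bounded and 1-dependent in time, and (2.1) holds.

*Part 1.* Subtract from $x_{it}$ the block number of $t$ minus the cohort number of $i$, taking the latter as zero for short units. This changes neither $\hat\beta$ nor $\ddot x$ on observed cells. The regressor becomes $(-1,-p-1)$ for short units. On cohort cells it becomes $\sigma_i\sigma_t$, which is orthogonal to all effects there.

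Let $\chi=\gamma_1-\gamma_2$. After the other effects are profiled out, the cohort cells contribute
$$\tfrac12n_0(\beta-b_0)^2+\tfrac12\Upsilon(\chi-\chi_0)^2$$
plus a constant. Here $\sqrt{n_0}\,b_0\xrightarrow d\mathcal N(0,1)$, and $\chi_0$ has mean zero and variance $1/\Upsilon$. This variance is the effective resistance between periods 1 and 2 in the cohort graph. Spreading a unit flow evenly over successive cohorts and blocks gives $1/\Upsilon\le2/m+2p/m^2$. Hence $q/\Upsilon\to0$.

The short units contribute $\frac14\sum_is_{i2}(y_{i1}-y_{i2}-p\beta-\chi)^2$. Put $Z=\frac12\sum_is_{i2}(y_{i1}-y_{i2}-p\hat\beta-\hat\chi)$. The normal equations are
$$\hat\beta=b_0+pZ/n_0,\qquad \hat\chi=\chi_0+Z/\Upsilon.$$
Substitute these into $Z$. Since $pb_0+\chi_0=o_p(1)$ and $\mathbb E[s_{i2}(y_{i1}-y_{i2})]=1/2$, we get $Z=q\{1/4+o_p(1)\}$.

*Part 2.* The population projection minimizes $n_0+\Upsilon\chi^2+q(p-\chi)^2/3$. Thus $\chi=o(p)$ and $W=\Sigma\to1$.

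A short unit has $\ddot x_{i1}+\ddot x_{i2}/2=0$ and $\ddot x_{i1}-\ddot x_{i2}\sim p$, so $\ddot x_{i2}\sim-2p/3$. Its term in $B$ is
$$\ddot x_{i2}\,\mathbb E[s_{i2}y_{i1}]/(3/2)\sim-2p/9.$$
All other terms of $B$ vanish. Since $pq\sim\sqrt n$, the limiting mean in (3.2) is $1/4-2/9=1/36$. ∎

## B Notation and Definitions

**Rates.** Put $L=N+T$ and $a_e=1/T_i+1/N_t$. Cauchy–Schwarz gives
$$1\le\rho\le A,\qquad\sum_ea_e^2\le2A,\qquad\sum_ea_e=L\le\sqrt{2nA}.$$
Set
$$\eta=A^{-3/(2\kappa-4)}/\log n,\qquad\mathcal E=A\eta^{-2}\log^4n,\qquad\Gamma=\rho\log n.$$
Then $\mathcal E=A^{(\kappa+1)/(\kappa-2)}\log^6n$. By Assumption 3.1(e) and $\delta>2\kappa$,
$$\eta^{(2\kappa-4)/3}A\to0,\qquad n^{1/\delta}\Gamma\mathcal E=o(\sqrt n).\tag{B.1}$$
Also $\max_e\Psi_e=O_p(n^{1/\delta})$. Call $b$ *admissible* if $n|b|^2\le M\mathcal E$, where $M$ is an arbitrary fixed constant. Vector-valued arrays are treated coordinatewise.

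**Retained cells.** Let $G\subset E$ be the set given by Lemma F.1 for this $\eta$, and let $S=E\setminus G$. Then $|S|\lesssim\mathcal E$, and $a_e\le\eta$ on $G$. A vertex is *retained* if it meets $G$. In that case $f_v=\sum_{e\in G,e\ni v}w_e\asymp n_v$.

A superscript $\circ$ marks a quantity computed from $G$ instead of $E$, with the same normalization $n$. Set $\xi_v^\circ=0$ at vertices that are not retained. Put $g_e=1+|\mathfrak x_e|+|\mathfrak x_e^\circ|$.

Let $D$ be the incidence matrix, so that $(Dr)_e=r_i+r_t$. Arrays $R=Dr$ are called *additive*. Define
$$\|R\|_G^2=\sum_GR_e^2,\qquad H(R)=\sum_G\min(R_e^2,|R_e|),\qquad J(R)=\{e\in G:|R_e|\le\varepsilon/2\}.$$
Thus $|E\setminus J(R)|\lesssim\mathcal E+H(R)$. Let $h_e^-=\inf_{|b|,|\mu|\le\varepsilon}\psi_e''(b,\mu)$.

**Local averages.** A *cell array* is a family $\zeta_e$, each a function of the data in cell $e$, with uniformly bounded $L^\delta$ norms. A *local average* has the form $Y_v=n_v^{-1}\sum_{e\ni v}\zeta_{v,e}$ at retained vertices and is zero elsewhere. Here the $\zeta_{v,e}$ form one centred cell array for units and another for periods. I write $Y_e=Y_i+Y_t$. Lemma F.3(a) gives $\|Y_v\|_{L^{2\kappa}}\lesssim n_v^{-1/2}$.

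Let $\vartheta_e=\ddot x_e^\circ h_e-\mathbb E[\ddot x_e^\circ h_e]$ and $m_e=\mathbb E[\ddot x_e^\circ k_e]$. With sums over the cells of $G$ at $v$, define
$$\Delta_v=-\frac{\sum u_e}{f_v},\qquad\bar m_v=\frac{\sum m_e}{f_v},\qquad\Lambda_v=-\frac{\sum\vartheta_e}{f_v}-\bar m_v\Delta_v,\qquad z_e=\ddot x_e^\circ+\Lambda_e.$$
The array $\Delta$ approximates the error in the fitted effects, and $z$ approximates the sample residual of $x$.

By Lemma C.1(a) and (b), $\Delta$ and $\Lambda/\Gamma$ are local averages, and $z-x$ is additive and bounded by $C\Gamma$ wpa1. I work on this event and on $\{\max_e|\Delta_e|\le\varepsilon/4\}$. Differentiating in $b$ produces a factor $x_e$, so $z_e$ times a $\mu$-derivative of $\psi_e$ is locally bounded by $C\Gamma\Psi_e$.

**Negligible arrays.** A random array $q$ on $G$ is *negligible* if some array $q^*$ on $G$ has the same sum at every vertex and satisfies $\|q^*\|_2=O_p(\sqrt{\mathcal E})$ and $\|q^*\|_\infty=o_p(1)$. Then $\sum_Gq_eR_e=\sum_Gq_e^*R_e$ for additive $R$. Hence, uniformly in additive $R$,
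$$\Big|\sum_Gq_eR_e\Big|\le O_p(\sqrt{\mathcal E})\|R\|_G,\qquad\Big|\sum_Gq_eR_e\Big|\le O_p(\sqrt{\mathcal E})\sqrt{H(R)}+o_p(1)H(R).\tag{B.2}$$

## C Statements Required for the Main Proofs

**Lemma C.1 (Implied Regularity Conditions).** *Under Assumption 3.1, the following hold uniformly over admissible $b$.*

*(a) One can choose $\|\xi\|_\infty+\|\xi^\circ\|_\infty\lesssim\Gamma$. Moreover, $\|\mathfrak x-\mathfrak x^\circ\|_2\lesssim\Gamma\sqrt{\mathcal E}$, $\sum_eg_e^2\lesssim n$, $|B|\lesssim\sqrt{nA}$, $W^\circ-W\to0$, and*
$$U^\circ+B^\circ+nW^\circ b=U+B+nWb+O_p(\Gamma\mathcal E).$$

*(b) Every local average satisfies $\max_v|Y_v|=o_p(1)$ and $\max_{e\in G}\Psi_eY_e^2=o_p(1)$.*

*(c) For a centred cell array $\zeta$, $|\sum_G\zeta_eR_e^2|\le o_p(1)\|R\|_G^2$ uniformly in additive $R$. Wpa1, all additive $R$ satisfy*
$$\sum_Gh_e^-R_e^2\ge c\|R\|_G^2.$$
*Under Assumption 3.2, they also satisfy $\sum_Gh_e^-\min(R_e^2,|R_e|)\ge cH(R)$.*

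*(d) The arrays $\psi_e'(b,\Delta_e)$ and $\Gamma^{-1}z_e\psi_e''(b,\Delta_e)$ are negligible.*

**Proposition C.1 (Score Expansion).** *Under Assumption 3.1, uniformly over admissible $b$ and additive $R$ with $H(R)\le M\mathcal E$,*
$$\sum_{e\in J(R)}z_e\psi_e'(b,\Delta_e+R_e)=U+B+nWb+o_p(\sqrt n).$$

**Proposition C.2 (Expansion of $\hat\beta$).** *In both cases of Theorem 3.1,*
$$nW(\hat\beta-\beta^0)=-U-B+o_p(\sqrt n),$$
*and $\hat R=D(\hat\phi-\phi^0-\Delta)$ satisfies $H(\hat R)=O_p(\mathcal E)$.*

Write $X\preceq Y$ if $X=O_p(\tau^CY)$ for an absolute constant $C$.

**Proposition C.3 (Bias and Variance Estimators).** *In the setting of Theorem 3.2, $\widehat B-B\preceq\rho A$, $\widehat W-W\preceq\rho\sqrt{A/n}$, and $\widehat\Sigma-\Sigma=o_p(1)$.*

## D Proofs of the Asymptotic Expansions

### D.1 Proof of Proposition C.1

*Part 1: dependence on $R$.* On $J(R)$, a first-order expansion in $R_e$ has error at most $C\Gamma\Psi_eR_e^2$. On $G\setminus J(R)$, the two terms of that expansion are bounded by $C\Gamma\Psi_e|R_e|$. The sum in the proposition therefore equals
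$$\sum_Gz_e\psi_e'(b,\Delta_e)+\sum_Gz_e\psi_e''(b,\Delta_e)R_e+O_p(n^{1/\delta}\Gamma\mathcal E).$$
The second sum is $O_p(\Gamma\mathcal E)$ by Lemma C.1(d) and (B.2).

*Part 2: dependence on $b$.* Taylor's theorem gives
$$\sum_Gz_e\{\psi_e'(b,\Delta_e)-\psi_e'(0,\Delta_e)\}=\sum_Gz_e(h_e+k_e\Delta_e)x_e'b+O_p\big(\Gamma(n|b|^2+L|b|)\big).$$
For any cell array and local average, Lemma F.3(a) and (b) give
$$\sum_G\zeta_eY_e=O_p(\sqrt n+L)=O_p(\sqrt{nA}).\tag{D.1}$$
By (3.1) on $G$, $\sum_G\ddot x_e^\circ h_ex_e'=nW^\circ+O_p(\Gamma\sqrt n)$. The terms linear in $\Delta$ or $\Lambda$ are covered by (D.1). The term containing $\Lambda_e\Delta_e$ is $O_p(\Gamma L)$. The whole difference is thus $nW^\circ b+O_p(\Gamma\mathcal E)$.

*Part 3: the bias.* The definition of $\Delta$ implies
$$\sum_G\Lambda_e(u_e+w_e\Delta_e)=\sum_Gw_e(\Lambda_i\Delta_t+\Lambda_t\Delta_i).$$
Together with (3.1) on $G$, this gives the identity
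$$\begin{aligned}\sum_Gz_e\big(u_e+h_e\Delta_e+\tfrac12k_e\Delta_e^2\big)={}&U^\circ+\sum_G\vartheta_e\Delta_e+\tfrac12\sum_vf_v\bar m_v\Delta_v^2\\&+\sum_G\{m_e\Delta_i\Delta_t+w_e(\Lambda_i\Delta_t+\Lambda_t\Delta_i)\}\\&+\sum_G\{\tfrac12(\ddot x_e^\circ k_e-m_e)\Delta_e^2+(h_e-w_e)\Lambda_e\Delta_e+\tfrac12k_e\Lambda_e\Delta_e^2\}.\end{aligned}$$
The last two lines are $O_p(\Gamma A)$ by Lemma F.3(c).

The two sums after $U^\circ$ have total mean $B^\circ$, because the $u_e$ are uncorrelated. To bound their variance, write $f_v\Delta_v^2=-\sum_{e\in G,e\ni v}u_e\Delta_v$ and apply Lemma F.3(b) with weights $g_e$ and $\bar m_v$. Since $\sum_vn_v|\bar m_v|^2\lesssim\sum_eg_e^2\lesssim n$, the variance is $O(\eta n)=o(n)$.

It remains to bound the Taylor remainder of $\sum_Gz_e\psi_e'(0,\Delta_e)$. If $\kappa\ge4$, it equals
$$\tfrac16\sum_G\ddot x_e^\circ\psi_e''''(0,0)\Delta_e^3+O\Big(\sum_G\Psi_e\{\Gamma\Delta_e^4+|\Lambda_e||\Delta_e|^3\}\Big).$$
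This is $O_p(\Gamma A)$ by Lemma F.3(c) and Hölder's inequality.

If $\kappa=3$, the remainder is $O_p(\Gamma\sum_ea_e^{3/2})=O_p(\Gamma n^{1/4}A^{3/4})$. This is $o_p(\sqrt n)$, because $\rho A^{3/4}\le(\rho A^4)^{1/2}\lesssim n^{1/6}$.

Lemma C.1(a) and (B.1) complete the proof. ∎

### D.2 Proof of Proposition C.2

*Part 1: a bound for convex criteria.* Let $\Psi_e^*=\sup_{|b|,|\mu|\le\varepsilon}\psi_e-\inf\psi_e$, so that $\mathbb E\Psi_e^*\le C$. Suppose that $b$ is admissible, $R$ is additive, and
$$\sum_E\{\psi_e(b,\Delta_e+R_e)-\psi_e(b,\Delta_e)\}\le1.\tag{D.2}$$
On $S$, each summand is at least $-\Psi_e^*$. On $G$, convexity bounds it below by $\psi_e'(b,\Delta_e)R_e+ch_e^-\min(R_e^2,|R_e|)$. Lemma C.1(c) and (d) and (B.2) give
$$cH(R)\le O_p(\sqrt{\mathcal E})\sqrt{H(R)}+o_p(1)H(R)+O_p(\mathcal E).$$
Hence $H(R)=O_p(\mathcal E)$, uniformly over all such $(b,R)$.

*Part 2: the global estimator.* For $\lambda>0$, define
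$$\ell_\lambda(b)=\min_r\Big\{\sum_E\psi_e(b,\Delta_e+(Dr)_e)+\tfrac\lambda2\|r\|_2^2\Big\}.$$
As $\lambda\downarrow0$, it decreases to the convex function $\ell(b)=\inf_\phi\mathcal L(\beta^0+b,\phi)$. At the minimizer, put $R=Dr$ and $p_e=\psi_e'(b,\Delta_e+R_e)$. Then (D.2) holds, $\nabla\ell_\lambda(b)=\sum_Ex_ep_e$, and $D'p=-\lambda r$. In particular, $\sum_Ep_eR_e\le0$.

On $S$, convexity gives $p_e(R_e\pm\varepsilon/2)\ge-\Psi_e^*$ for both signs. On $G$, the difference $j_e=p_e-\psi_e'(b,\Delta_e)$ satisfies $j_eR_e\ge0$. Therefore
$$\sum_G|j_eR_e|+\frac\varepsilon2\sum_S|p_e|\le\Big|\sum_G\psi_e'(b,\Delta_e)R_e\Big|+\sum_S\Psi_e^*=O_p(\mathcal E).$$
On $G\setminus J(R)$, we have $|z_ep_e|\lesssim\Gamma\Psi_e(1+|j_eR_e|)$. It follows that $\sum_{E\setminus J(R)}|z_ep_e|=O_p(n^{1/\delta}\Gamma\mathcal E)$. Proposition C.1 now gives
$$\sum_Ez_ep_e=U+B+nWb+o_p(\sqrt n),$$
uniformly in $\lambda$ and admissible $b$.

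For a fixed sample, $\lambda\|r\|_2\le(2\lambda\sum_E\Psi_e^*)^{1/2}\to0$. Since $z-x$ is additive, $\sum_E(z_e-x_e)p_e\to0$ uniformly in $b$ as $\lambda\downarrow0$. Integrate the gradient along segments and let $\lambda\downarrow0$. This shows that
$$\ell(b)-(U+B)'b-\tfrac n2b'Wb$$
has Lipschitz constant $o_p(\sqrt n)$ on the admissible ball.

Let $b^*=-(nW)^{-1}(U+B)$, so that $n|b^*|^2=O_p(A)=o_p(\mathcal E)$. Fix $\epsilon>0$. On the sphere $|b-b^*|=\epsilon/\sqrt n$, we have $\ell(b)-\ell(b^*)\ge c\epsilon^2$ wpa1. By convexity, the same holds outside the sphere. Thus $\hat\beta-\beta^0=b^*+o_p(n^{-1/2})$. Part 1 then applies to $\hat R$.

*Part 3: the local estimator.* Put $b=\hat\beta-\beta^0$, $R=\hat R$, and $p_e=\psi_e'(b,\Delta_e+R_e)$. The first-order conditions give $b'\sum_Ex_ep_e\le0$ and $D'(p+\lambda)=0$, where $\lambda$ is now an array of multipliers. A nonzero $\lambda_e$ requires $|\Delta_e+R_e|=\varepsilon$ and has the sign of $\Delta_e+R_e$. Hence
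$$\sum_Ep_e(x_e'b+R_e)+\tfrac\varepsilon2\|\lambda\|_1\le0.\tag{D.3}$$
On $S$, the summands are at least $-C\Psi_e$. On $G$, they are at least
$$\psi_e'(0,\Delta_e)(x_e'b+R_e)+h_e^-(x_e'b+R_e)^2.$$
By Lemma C.1(d), a Taylor expansion, and (D.1), the linear terms sum to $O_p(\sqrt{\mathcal E})(\sqrt n|b|+\|R\|_G)$.

For nonrandom $b$ and additive $R$, (3.1) gives
$$\sum_G\mathbb E[h_e(x_e'b+R_e)^2]=nb'W^\circ b+\sum_Gw_e(b'\mathfrak x_e^\circ+R_e)^2\ge c(n|b|^2+\|R\|_G^2).$$
Replacing $h_e$ by $h_e^-$ changes this by at most $C\varepsilon(n|b|^2+\|R\|_G^2)$.

The centred quadratic form is $o_p(1)(n|b|^2+\|R\|_G^2)$, uniformly in $(b,R)$. For the terms in $b$ alone, use Lemma F.3(a). For those in $R$ alone, use Lemma C.1(c). For the cross terms, project the centred array $h_e^-x_e$ onto the additive arrays. By Lemma F.3(a), the projection has expected squared norm $O(L)=o(n)$.

For small $\varepsilon$, (D.3) therefore implies
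$$n|b|^2+\|R\|_G^2+\|\lambda\|_1=O_p(\mathcal E).$$
So $b$ is interior wpa1, and $\sum_Ex_ep_e=0$. Consequently,
$$\sum_Ez_ep_e=-\sum_E(z_e-x_e)\lambda_e=O_p(\Gamma\mathcal E).$$
Cells outside $J(R)$ contribute $O_p(n^{1/\delta}\Gamma\mathcal E)$ to the left side. Proposition C.1 gives the expansion. ∎

### D.3 Proof of Proposition C.3

Fix $\kappa\ge4$ so large that Assumption 3.1(e) holds and
$$\mathcal E=o(\tau A),\qquad n^{1/\delta}=o(\tau),\qquad n^2\sum_{j>\tau}\alpha(j)^{1-2/\delta}\to0.$$
Put $b=\hat\beta-\beta^0$ and $J=J(\hat R)$. By Proposition C.2, $n|b|^2$, $|E\setminus J|$, and $\sum_J\hat R_e^2$ are all $\preceq A$. Below, $\epsilon$ denotes any array with $\|\epsilon\|_2^2\preceq A$ and $\|\epsilon\|_\infty\preceq1$.

*Part 1: fitted quantities.* Censoring is inactive on $J$ wpa1. Taylor's theorem on $J$ and censoring elsewhere give
$$\hat u=u+h\Delta+\epsilon,\qquad\hat h=h+k\Delta+\epsilon,\qquad\hat k=k+\psi''''(0,0)\Delta+\epsilon.\tag{D.4}$$

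Wpa1, $\xi^\circ-\Lambda$ is feasible in the constrained regression, and its residual is $z$. The additive array $V=\hat x-z$ thus satisfies
$$\sum_E\hat h_eV_e^2\le-2\sum_E\hat h_ez_eV_e.$$
Both $V$ and $z$ are uniformly $\preceq\rho$, so cells outside $J$ contribute $\preceq\rho^2A$ to these sums. On $J$, we have $\hat h_e\ge h_e^-$ and $|\hat h_e-\psi_e''(b,\Delta_e)|\le\tau|\hat R_e|$. Lemma C.1(c) and (d) yield
$$\|V\|_G^2\preceq\rho^2A+\rho\sqrt A\,\|V\|_G.$$
Hence $\|V\|_2^2\preceq\rho^2A$. With Lemma C.1(a),
$$\hat x/\rho=\ddot x/\rho+\Lambda/\rho+\epsilon.\tag{D.5}$$

*Part 2: products.* Let $\hat q_e$ be any of
$$\hat h_e,\qquad\hat u_e^2,\qquad\hat x_e\hat k_e/\rho,\qquad\hat x_e\hat h_e\hat u_{v,e}/\rho,\qquad\hat h_e\hat x_ex_e'/\rho.$$
Multiplying (D.4) and (D.5) gives $\hat q=q+q^1+\epsilon$. Here $q$ is the product at the true values. The array $q^1$ collects the terms linear in $\Delta$ and $\Lambda$, and $\|q^1\|_4^4\preceq A$.

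The array $q^1$ is a sum of $O(\tau)$ arrays $\omega_eY_{v(e)}$. In each, $Y$ is a local average, and $v(i,t)$ is either $i$ or $t-j$ for a fixed $j\le\tau$. At most $n_v$ nonzero terms have $v(e)=v$. Up to a factor $\log n$, $\omega_e$ is a product of at most three cell variables of unit $i$, dated between $t-\tau$ and $t$. The covariance inequality therefore gives $\operatorname{Var}(\sum_ec_e\omega_e)\lesssim\tau^C\|c\|_2^2$ for nonrandom $c$. The same bound holds for $q$.

Split $\omega_e$ into its mean and its centred part. By Lemma F.3(a), the mean contributes $\preceq\|c\|_2$ to $\sum_ec_e\omega_eY_{v(e)}$. The centred part has $L^1$ norm at most a constant times
$$\tau^C\sum_vn_v^{-1/2}\Big(\sum_{v(e)=v}c_e^2\Big)^{1/2}\le\tau^C\sqrt A\,\|c\|_2.$$
This proves the first of the two bounds
$$\sum_ec_e(\hat q_e-\mathbb Eq_e)\preceq\sqrt A\,\|c\|_2,\qquad\sum_v\Big|\frac1{n_v}\sum_{e\ni v}(\hat q_e-\mathbb Eq_e)\Big|^2\preceq A.\tag{D.6}$$
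For the second, apply the variance bound to $q$. Jensen's inequality bounds the remaining part by
$$\sum_ea_e|q_e^1+\epsilon_e|^2\lesssim\|a\|_2\|q^1\|_4^2+\|\epsilon\|_2^2\preceq A.$$

*Part 3: the estimators.* The term of vertex $v$ in $\widehat B/\rho$ is $F(\hat s_v)$, where $\hat s_v$ collects four vertex averages from Part 2 and
$$F(s)=-\frac{s_1}{\max(s_4,1/\tau)}+\frac{s_2s_3}{2\max(s_4,1/\tau)^2}.$$
Let $\bar s_v$ collect the corresponding averages of $\mathbb Eq_e$. Its fourth coordinate is at least $c$, and all coordinates of both vectors are uniformly $\preceq1$. Therefore, uniformly in $v$,
$$|F(\hat s_v)-F(\bar s_v)-\nabla F(\bar s_v)'(\hat s_v-\bar s_v)|\preceq|\hat s_v-\bar s_v|^2.$$
This is Taylor's theorem if the fourth coordinates differ by at most $c/2$. Otherwise it follows from boundedness.

Sum over $v$. The linear terms have nonrandom cell weights with $\|c\|_2\lesssim\tau^C\sqrt A$. So (D.6) gives $\widehat B-\rho\sum_vF(\bar s_v)\preceq\rho A$.

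By (2.1), $\ddot x_{it}h_{it}$ is uncorrelated with later scores. Hence $\rho\sum_vF(\bar s_v)$ differs from $B$ only by the lags beyond $\tau$. These total $o(1)$ by the choice of $\kappa$.

The bound on $\widehat W$ follows from (3.1) and (D.6) with $c_e=1$.

Finally, Lemma F.3(a) gives $\mathbb E|\Lambda_v|^2\lesssim n_v^{-2}\sum_{e\ni v}g_e^2$. By (D.4) and (D.5),
$$\|\hat u\hat x-u\ddot x\|_2^2\preceq\rho^2A+\sum_eg_e^2a_e\preceq\rho^2A+\rho\sqrt{nA}.$$
For small $\varsigma$, the left side is thus $o_p(n)$, and (A.1) gives $\widehat\Sigma-\Sigma=o_p(1)$. ∎

## E Verifying the Implied Regularity Conditions

**Projection bounds.** Restrict $D$ to $G$ and let $\Omega=\operatorname{diag}(w_e)$. Define
$$Q=D(D'\Omega D)^+D',\qquad(Q^F\zeta)_e=\sum_{v\in e}f_v^{-1}\sum_{e'\in G,e'\ni v}\zeta_{e'},\qquad\widetilde Q=Q-Q^F.$$
The matrix $P=\Omega^{1/2}Q\Omega^{1/2}$ is an orthogonal projection. Also $\Omega^{1/2}Q^F\Omega^{1/2}=P_1+P_2$, where $P_1$ and $P_2$ project onto the weighted unit and period indicators. Their ranges span the range of $P$. Hence
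$$\|P-P_1-P_2\|_F^2=\operatorname{tr}(P-P_1-P_2)+2\operatorname{tr}(P_1P_2)\le2\sum_G\frac{w_e^2}{f_if_t}\lesssim\rho.$$
This bound involves no spectral gap. Together with Lemma F.1, it gives
$$\sum_{e'}Q_{ee'}^2\lesssim Q_{ee}\lesssim\eta,\qquad\sum_{e'}\widetilde Q_{ee'}^2\lesssim\eta,\qquad\|\widetilde Q\|_F^2+\sum_eQ_{ee}^2\lesssim A.\tag{E.1}$$

**Proof of Lemma C.1(a).** The targets $\mathbb E[h_ex_e]/w_e$ are bounded, and $\rho^\circ\le9\rho$. Lemma F.2 gives the bounds on $\xi$ and $\xi^\circ$.

Subtract the two systems of normal equations. This shows that $\mathfrak x-\mathfrak x^\circ$ is the weighted projection of an array supported on $S$ and bounded by $C\Gamma$. Hence $\|\mathfrak x-\mathfrak x^\circ\|_2\lesssim\Gamma\sqrt{\mathcal E}$. Since $\mathfrak x$ is the projection of a bounded array, $\sum_eg_e^2\lesssim n$.

The term $B_v$ of $B$ is a function of four vertex sums, each of which we divide by $n_v$. Mixing covariances are absolutely summable, so the two sums involving $\ddot x$ are $O(n_v^{-1}\sum_{e\ni v}g_e)$. The other two are bounded, and the denominator is bounded below. Thus $|B|\lesssim\sum_eg_ea_e\lesssim\sqrt{nA}$.

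If $v$ loses $l_v$ cells in passing to $G$, the same summability gives
$$|B_v-B_v^\circ|\lesssim\frac{\Gamma l_v}{n_v}+\frac1{n_v}\sum_{e\ni v}|\mathfrak x_e-\mathfrak x_e^\circ|,$$
with $B_v^\circ=0$ at deleted vertices. Summing gives $|B-B^\circ|\lesssim\Gamma\mathcal E$.

Martingale orthogonality gives $U-U^\circ=O_p(\Gamma\sqrt{\mathcal E})$. Finally, $nW=\sum_E\mathbb E[h_e\ddot x_ex_e']$, and likewise on $G$. So $n|W-W^\circ|\lesssim\Gamma\sqrt{n\mathcal E}$, which proves the remaining claims. ∎

**Proof of Lemma C.1(b).** Hölder's inequality gives
$$\mathbb E\Big(Y_v^2\max_{e\ni v}\Psi_e\Big)^{2\kappa/3}\lesssim n_v^{1/3}\,n_v^{-2\kappa/3}.$$
The sum over retained vertices is at most $CA\eta^{(2\kappa-4)/3}\to0$. Since $\Psi_e\ge1$, both claims follow. ∎

**Proof of Lemma C.1(c).** Let $p_e$ be column $e$ of $P$, so that $\sum_ep_ep_e'=P$ and $\|p_e\|_2^2=P_{ee}$. After absorbing $1/w_e$ into $\zeta_e$, the first claim says that $\sum_G\zeta_ep_ep_e'$ has operator norm $o_p(1)$.

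Let $q=2\kappa-2$. With $\mathcal G_i^t$ trivial for $t\le0$, write $\zeta_{it}=\sum_{j\ge0}\zeta_{it}^{(j)}$, where
$$\zeta_{it}^{(j)}=\mathbb E[\zeta_{it}\mid\mathcal G_i^{t-j}]-\mathbb E[\zeta_{it}\mid\mathcal G_i^{t-j-1}].$$
The covariance inequality and duality give $\|\zeta_e^{(j)}\|_{L^q}\lesssim c_j:=\alpha(j)^{1/q-1/\delta}$. The sequence $c_j$ is summable because $\varphi>\kappa\delta/\nu$.

For fixed $j$, the $\zeta_e^{(j)}$ are martingale differences when ordered by unit and period. The Pisier–Xu inequality gives
$$\mathbb E\operatorname{tr}\Big|\sum_G\zeta_e^{(j)}p_ep_e'\Big|^q\lesssim\mathbb E\operatorname{tr}\Big(\sum_G(\zeta_e^{(j)})^2P_{ee}\,p_ep_e'\Big)^{q/2}\le\sum_G\mathbb E|\zeta_e^{(j)}|^qP_{ee}^{\kappa}.$$
The last step applies Jensen's inequality at each unit eigenvector $y$, with weights $(p_e'y)^2$ that sum to at most one. By (E.1), the right side is $O(c_j^q\eta^{\kappa-2}A)$. Take $q$th roots, sum over $j$, and use (B.1). This proves the first claim.

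The second claim follows because $\mathbb Eh_e^-\ge w_e-C\varepsilon\ge c$ for small $\varepsilon$.

For the third, convexity gives $h_e^-\ge0$, and
$$\min(R_e^2,|R_e|)\asymp\int_0^1\frac{1-\cos\omega R_e}{\omega^2}\,d\omega,$$
$$2\{1-\cos\omega(r_i+r_t)\}=(\cos\omega r_i-\cos\omega r_t)^2+(\sin\omega r_i+\sin\omega r_t)^2.$$
Both brackets on the right are additive arrays. Apply the second claim to each and integrate. ∎

**Proof of Lemma C.1(d).** Let $\zeta$ be a centred cell array and let $Y,Y'$ be local averages. Four kinds of array are negligible.

*(i) The array $\zeta-\Omega Q^F\zeta$.* Since $D'\Omega Q=D'$, take $q^*=\Omega\widetilde Q\zeta$. Lemma F.3(a) and (E.1) give $\|q_e^*\|_{L^{2\kappa}}\lesssim\sigma_e$, where $\sum_e\sigma_e^2\lesssim A$ and $\max_e\sigma_e^2\lesssim\eta$. Thus $\mathbb E\|q^*\|_2^2\lesssim A$ and $\mathbb E\|q^*\|_\infty^{2\kappa}\lesssim\eta^{\kappa-1}A\to0$.

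*(ii) The array $q_{it}=c_{it}Y_i$, with $c$ nonrandom, bounded, and summing to zero over each unit.* Take $q^*=\Omega\widetilde Qq+\Omega Q^Fq$. Every linear form satisfies $\|\sum_ed_eq_e\|_{L^{2\kappa}}\lesssim\|d\|_2$, so the first term is bounded as in (i). For the second,
$$(Q^Fq)_{it}=f_t^{-1}\sum_jc_{jt}Y_j.$$
Its squared $L^{2\kappa}$ norm is $O(N_t^{-2}\sum_{j:(j,t)\in G}T_j^{-1})$. These bounds have sum $O(\rho)$ and maximum $O(\eta)$, so the argument in (i) applies again. The same holds with units and periods interchanged.

*(iii) The array $q_e=\zeta_eY_e$.* Take $q^*=\mathbb Eq+\Omega Q(q-\mathbb Eq)$. By Lemma F.3(b), the first term is $O(a_e)$. The second has $L^\kappa$ norm $O(\sigma_e)$, where $\sigma_e^2=\sum_{e'}Q_{ee'}^2a_{e'}$. By (E.1), $\sum_e\sigma_e^2\lesssim A$ and $\max_e\sigma_e\lesssim\eta$. Hence $\sum_e\sigma_e^\kappa\lesssim\eta^{\kappa-2}A\to0$.

*(iv) Any array bounded by $C\Psi_e(|Y_eY_e'|+|b|)$.* Take $q^*=q$. Its squared norm is $O_p(A+n|b|^2)$ by Hölder's inequality. Its maximum is $o_p(1)$ by part (b) and (B.1).

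Now
$$\psi'(b,\Delta)=(u-\Omega Q^Fu)+(h-w)\Delta+O(\Psi(\Delta^2+|b|)),$$
which is a sum of arrays of types (i), (iii), and (iv). Similarly,
$$\begin{aligned}z_e\psi_e''(b,\Delta_e)={}&\mathbb E[\ddot x_e^\circ h_e]+(\vartheta-\Omega Q^F\vartheta)_e+\sum_{v\in e}(m_e-w_e\bar m_v)\Delta_v\\&+(\ddot x_e^\circ k_e-m_e)\Delta_e+(h_e-w_e)\Lambda_e+O\big(\Psi_e\{|\Lambda_e\Delta_e|+\Gamma\Delta_e^2+\Gamma|b|\}\big).\end{aligned}$$
The first term has zero vertex sums on $G$. After division by $\Gamma$, the others are of types (i)–(iv). ∎

## F Preliminary Lemmas

**Lemma F.1 (Removing High-Leverage Cells).** *Let $\eta\in(0,1)$ and $n_*=\eta^{-1}\log^2n$. For large $n$, there is $G\subset E$ with $|E\setminus G|\lesssim n_*^2A$ and the following properties.*

*(a) Every vertex meeting $G$ has $n_v\ge n_*$ and keeps at least $n_v/3$ cells.*

*(b) Every cell of $G$ has leverage at most $\eta$ in the unweighted regression on unit and period indicators over $G$.*

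*Proof.* First delete all vertices with $n_v<n_*$, together with their cells. There are at most $n_*A$ such vertices and $n_*^2A$ such cells. Then repeat the following steps while either is possible:

1. Delete a vertex with fewer than $n_v/3$ remaining cells, together with those cells.
2. Delete a cell whose leverage in the current design exceeds $\eta$.

The result satisfies (a) and (b). Let $l$ be the number of steps of type 2.

Count the pairs consisting of a remaining vertex and one of its deleted cells. The count starts at no more than $n_*^2A$. A step of type 2 raises it by two. A step of type 1 lowers it by at least the number of cells that the step deletes. Hence
$$|E\setminus G|\le2n_*^2A+3l.\tag{F.1}$$

To bound $l$, let $F=\operatorname{diag}(n_v)$ and $\epsilon=1/(4n^3)$. With $D$ the current incidence matrix, track
$$M=F^{-1/2}D'DF^{-1/2}+\epsilon I_L.$$
Up to signs, $D'D$ is a graph Laplacian, so its nonzero eigenvalues are at least $L^{-2}$. Those of $M-\epsilon I_L$ are then at least $\epsilon$. By the determinant lemma, a step of type 2 multiplies $\det M$ by at most $1-\eta/2$. Other deletions do not increase it. For the full design, $\log\det M\le\operatorname{tr}(M-I_L)\le1$.

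Let $\sigma$ be the sum over vertices of the fraction of cells lost. The final matrix has eigenvalues in $[\epsilon,3]$ and satisfies
$$\operatorname{tr}(M-I_L)\ge-\sigma,\qquad\|M-I_L\|_F^2\le1+\sigma+2\rho.$$
On $[\epsilon,3]$, we have $\log x\ge x-1-C(x-1)^2\log n$. Therefore $l\eta\lesssim(A+\sigma)\log n$.

By (F.1), $\sigma\le n_*A+2|E\setminus G|/n_*\le5n_*A+6l/n_*$. Since $(\log n)/n_*=\eta/\log n$, the term in $l$ can be absorbed on the left. This gives $l\lesssim n_*^2A$. ∎

**Lemma F.2 (Size of Fitted Effects).** *Let $w_e\in[c,C]$ and $|\bar x_e|\le1$. Some minimizer of $\sum_Ew_e(\bar x_e-\xi_i-\xi_t)^2$ satisfies $\|\xi\|_\infty\lesssim\rho\log n$.*

*Proof.* Reverse the signs of the period coordinates, so that $M=D'\Omega D$ is a weighted Laplacian. In this proof, $f_v=\sum_{e\ni v}w_e$ and $F=\operatorname{diag}(f_v)$.

For vertices $v_0,v_1$ in one component, solve $Mp=\mathbf 1_{v_0}-\mathbf 1_{v_1}$. Call $\iota_e=w_e|(Dp)_e|$ the current on $e$. The normal equations give
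$$|\xi_{v_0}-\xi_{v_1}|=|p'D'\Omega\bar x|\le\sum_e\iota_e.$$
We may set $\xi=0$ at one vertex of each component, so it suffices to show $\sum_e\iota_e\lesssim\rho\log n$.

Say that a cell *covers* a level $\theta$ if $\theta$ lies in the closed interval between the values of $p$ at its ends. Sum $Mp$ over $\{p>\theta\}$ and over $\{p\ge\theta\}$. This shows that the cells covering any one level carry total current at most two.

Choose levels $\min p=\theta_0<\dots<\theta_l=\max p$ successively. Let $\theta_{j+1}$ be the first level at which the sum of $w_e^2/(f_if_t)$, over cells with both ends in $\{\theta_j<p\le\theta_{j+1}\}$, exceeds $1/4$. Take $\max p$ if there is no such level. These sets of cells are disjoint, so $l\lesssim\rho$.

Call $\{\theta_j<p<\theta_{j+1}\}$ a block. Let $\mathsf B$ be the symmetric vertex matrix with entries $w_e/\sqrt{f_if_t}$ for cells inside a block, and zeros elsewhere. It is block diagonal with bipartite blocks, so the Frobenius bound gives it operator norm at most $1/2$.

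Call a cell *special* if it covers some $\theta_j$ or some midpoint $(\theta_j+\theta_{j+1})/2$. Special cells carry total current $O(\rho)$. Let $y_v=\min_j|p_v-\theta_j|$. Every other cell lies inside a block and has $|(Dp)_e|=|(Dy)_e|$. These cells therefore carry total current at most $\|Fy\|_1$.

On the nonspecial cells at a given vertex, the differences of $y$ equal those of $p$ up to one common sign. On a cell leaving the block of $v$, we have $y_v\le|(Dp)_e|$. Hence
$$f_vy_v-\sum_{v'\text{ in the block of }v}w_{vv'}y_{v'}\le d_v:=|(Mp)_v|+2\sum_{\text{special }e\ni v}\iota_e,$$
where $\|d\|_1\lesssim\rho$. For vertices in no block, $y_v=0$ and the inequality is trivial.

Equivalently, $Fy\le\mathsf TFy+d$ with $\mathsf T=F^{1/2}\mathsf BF^{-1/2}$. The nonnegative matrix $\mathsf T$ has column sums at most one. The column sums of $\mathsf T^j$ are at most $Cn2^{-j}$. Iterating $j\asymp\log n$ times gives
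$$\|Fy\|_1\le\tfrac12\|Fy\|_1+j\|d\|_1,$$
which proves the claim. ∎

**Standard inequalities.** The proofs use four known bounds. For the first two, see Hall and Heyde (1980). Let $q\ge2$.

1. *Covariance inequality.* If $X$ and $Y$ have mixing coefficient $\alpha$ and $1/r+1/r'<1$, then $|\operatorname{Cov}(X,Y)|\le8\alpha^{1-1/r-1/r'}\|X\|_{L^r}\|Y\|_{L^{r'}}$.
2. *Burkholder.* Martingale differences satisfy $\|\sum_jX_j\|_{L^q}^2\le C_q\sum_j\|X_j\|_{L^q}^2$.
3. *Dedecker and Doukhan (2003, Proposition 4).* Centred variables satisfy $\|\sum_jX_j\|_{L^q}^2\le2q\sum_{j\le l}\|X_j\mathbb E[X_l\mid X_1,\dots,X_j]\|_{L^{q/2}}$.
4. *Pisier and Xu (1997).* Symmetric matrix martingale differences satisfy $\mathbb E\operatorname{tr}|\sum_jX_j|^q\le C_q\,\mathbb E\operatorname{tr}(\sum_jX_j^2)^{q/2}$, with $C_q$ independent of the dimension.

**Lemma F.3 (Moment Bounds).** *Let Assumption 3.1(a) hold. Let $\zeta$ be a cell array with centred version $\tilde\zeta$, and let $Y,Y',Y''$ be local averages.*

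*(a) Order the units in any fixed way, and let $c_{it}$ depend only on the units before $i$. For $2\le q\le2\kappa$,*
$$\Big\|\sum_ec_e\tilde\zeta_e\Big\|_{L^q}^2\lesssim\sum_e\|c_e\|_{L^q}^2.$$
*For $2\le q\le\kappa$, bounded $L^{\delta/2}$ norms of $\zeta_e$ suffice.*

*(b) We have $|\mathbb E[\tilde\zeta_eY_e]|\lesssim a_e$. For nonrandom $c$,*
$$\Big\|\sum_ec_e(\tilde\zeta_eY_e-\mathbb E[\tilde\zeta_eY_e])\Big\|_{L^\kappa}^2\lesssim\sum_ec_e^2a_e.$$

*(c) The sums $\sum_G\zeta_eY_iY_t'$, $\sum_G\tilde\zeta_eY_eY_e'$, and $\sum_G\zeta_eY_eY_e'Y_e''$ are $O_p(A)$.*

*Proof.* (a) The covariance inequality and duality give
$$\|\tilde\zeta_{it}\,\mathbb E[\tilde\zeta_{i,t+j}\mid\mathcal G_i^t]\|_{L^{q/2}}\lesssim\alpha(j)^{2/q-2/\delta}.$$
This is summable, since $\varphi(1/\kappa-2/\delta)=\varphi\nu/(\kappa\delta)>1$. With $L^{\delta/2}$ bounds and $q\le\kappa$, the exponent is $2/q-4/\delta$, which also suffices. Conditionally on the earlier units, the Dedecker–Doukhan inequality bounds the $L^q$ norm of the sum for unit $i$ by $C(\sum_tc_{it}^2)^{1/2}$. Apply Minkowski's inequality, and then Burkholder's inequality across units.

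(b) The bound on the mean follows from summable covariances. The unit part is a sum of independent centred versions of $Y_i\sum_tc_{it}\tilde\zeta_{it}$. By (a) and Hölder's inequality, each has squared $L^\kappa$ norm $O(\sum_tc_{it}^2/T_i)$.

For the period part, write $Y_t=N_t^{-1}\sum_j\zeta_{jt}'$ and split according to $j=i$, $j>i$, and $j<i$. For $j=i$, apply the last sentence of (a) with weights $c_{it}/N_t$. For $j>i$, apply (a) to $\zeta_{jt}'$ with weights $N_t^{-1}\sum_{i<j}c_{it}\tilde\zeta_{it}$. Their squared norms sum to $O(\sum_ec_e^2/N_t)$. For $j<i$, reverse the order of the units.

(c) *Part 1.* Write $Y_t'=N_t^{-1}\sum_j\zeta_{jt}'$ in the first sum. The terms with $j=i$ give $\sum_iY_i\sum_t\zeta_{it}\zeta_{it}'/N_t$. Replacing $\zeta\zeta'$ by its mean leaves a linear form with variance
$$O\Big(\sum_iT_i^{-1}\big(\textstyle\sum_tN_t^{-1}\big)^2\Big)=O(A),$$
where inner sums run over the cells of unit $i$. The centred part has $L^1$ norm $O(\sum_iT_i^{-1/2}(\sum_tN_t^{-2})^{1/2})=O(A)$.

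For $j\ne i$, split $\zeta_{it}Y_i$ into its mean and its centred part. The mean is $O(1/T_i)$ and gives a linear form with variance $O(\sum_eT_i^{-2})=O(A)$. The centred part depends only on unit $i$ and has variance $O(1/T_i)$. Ordering the units as in (b) bounds the second moment of its contribution by $C\rho$. This proves the first claim.

*Part 2.* I next show that
$$\sum_vn_vY_vY_v'Y_v''=O_p(A).\tag{F.2}$$
The unit terms are independent, with variances $O(1/T_i)$. To bound their means, apply the covariance inequality at the larger of the two gaps between three dates. This gives $O(T_i^{-1}\sum_j(1+j)\alpha(j)^{1-3/\delta})=O(1/T_i)$.

The period terms are $N_t^{-2}\sum_{i,j,l}\zeta_{it}\zeta_{jt}'\zeta_{lt}''$ with centred arrays. For each ordering of three distinct units, apply (a) to the last unit. The sum over $t$ then has second moment $O(\sum_t1/N_t)$.

By inclusion and exclusion, the remaining terms consist of the diagonal $i=j=l$ and products such as
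$$N_t^{-2}\Big(\sum_i\zeta_{it}\zeta_{it}'\Big)\Big(\sum_l\zeta_{lt}''\Big).$$
The diagonal has $L^1$ norm $O(1/N_t)$, and so does this product when its first factor is centred. The mean of the first factor gives a linear form whose sum over $t$ has variance $O(A)$. This proves (F.2).

*Part 3.* Expand the second sum by endpoints. Mixed terms are covered by Part 1. The others have the form (F.2), because the vertex averages of $\tilde\zeta$ are a local average.

In the third sum, first take all three averages at one vertex. The mean of $\zeta$ gives a sum of the form (F.2). The centred part gives $n_v$ times a product of four local averages, with $L^1$ norm $O(1/n_v)$.

Every other term has the form
$$\sum_vY_vY_v'\sum_{e\ni v}\zeta_eY_{v'}'',$$
where $v'$ is the other end of $e$. Since $\sum_{e\ni v}a_e\ge1$, parts (a) and (b) bound the $L^2$ norm of the inner sum by $C\sum_{e\ni v}a_e$. The total $L^1$ norm is thus at most $C\sum_vn_v^{-1}\sum_{e\ni v}a_e=C\sum_ea_e^2\lesssim A$. ∎
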